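# The exact convergence radius of the secant method in Banach spaces under Hölder conditions with ℓ ≥ 3ℓ₀

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secant method near a simple zero of an operator between Banach spaces. The divided differences satisfy the Hölder condition of Ren and Wu, with exponent $p\in(0,1]$ and constant $\ell$, and a center-Hölder condition with constant $\ell_0\le\ell$. The radius of convergence given by Argyros tends to zero as $\ell$ grows. Under the center condition alone we prove convergence from a ball of radius $\kappa_p\ell_0^{-1/p}$, where $\kappa_p$ is the threshold of an explicit scalar recursion and $\kappa_1=0.2120\ldots$. For every $p$ and every $\ell\ge3\ell_0$, this is the exact worst-case radius over all Banach spaces and all such divided differences. For every $\ell\ge\ell_0$ we also find the exact one-step error bound and the largest invariant ball, and we show that the earlier radius is optimal only when $p=1$ and $\ell=\ell_0$. In the other cases with $\ell<3\ell_0$ we give two-sided bounds for the optimal radius.

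*Mathematics Subject Classification.* 65J15, 47J25, 49M15.

*Key words and phrases.* Secant method, Banach space, optimal radius of convergence, center-Hölder condition, divided difference, majorizing sequence.

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet differentiable. Suppose that $x^*\in D$ solves

$$F(x)=0 \tag{1}$$

and that $F'(x^*)^{-1}\in L(Y,X)$. We ask how far from $x^*$ one may start the secant method

$$x_{n+1}=x_n-[x_{n-1},x_n;F]^{-1}F(x_n)\qquad(n\ge0). \tag{2}$$

The divided differences are operators $[x,y;F]\in L(X,Y)$ such that

$$[x,y;F](x-y)=F(x)-F(y),\qquad [x,x;F]=F'(x). \tag{3}$$

Fix $p\in(0,1]$. Ren and Wu [6] obtained a convergence ball by assuming that, for $x,y,z\in D$,

$$\|F'(x^*)^{-1}([x,y;F]-F'(z))\|\le\ell(\|x-z\|^p+\|y-z\|^p). \tag{4}$$

Argyros [1] brought in the center condition

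$$\|F'(x^*)^{-1}([x,y;F]-F'(x^*))\|\le\ell_0(\|x-x^*\|^p+\|y-x^*\|^p), \tag{5}$$

where $0<\ell_0\le\ell$. Write $U(x,c)$ for the open ball with center $x$ and radius $c$. Under (4), (5) and

$$U(x^*,\ell_0^{-1/p})\subseteq D, \tag{6}$$

Theorem 1 of [1] gives convergence from all $x_{-1},x_0\in U(x^*,r)$, where

$$r=\Big(2\ell_0+\frac{2^{1+p}}{1+p}\,\ell\Big)^{-1/p}. \tag{7}$$

The radius of [6] is the case $\ell_0=\ell$. An enlargement of that radius is also reported in [3], of which we have consulted only the abstract. Related semilocal results appear in [2], [4]. For Newton's method under a Lipschitz condition the optimal radius is classical [7].

Call a problem *admissible* if it satisfies (3)–(6). Let $r^*=r^*(p,\ell_0,\ell)$ be the largest number such that, for every admissible problem, method (2) is well defined and converges to $x^*$ from all $x_{-1},x_0\in U(x^*,r^*)$. No radius depending only on $p,\ell_0,\ell$ can exceed $r^*$ under these hypotheses. We obtain:

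(a) a radius $\rho=\kappa_p\ell_0^{-1/p}$ that does not require (4) (Theorem 1);

(b) the equality $r^*=\rho$ for all $p$ and all $\ell\ge3\ell_0$ (Theorem 6);

(c) for all $\ell\ge\ell_0$, the exact one-step error bound and the largest radius of a ball about $x^*$ that is invariant for all admissible problems (Theorems 3 and 7);

(d) two-sided bounds for $r^*$, and the inequality $r^*>r$ except when $p=1$ and $\ell=\ell_0$ (Theorem 8).

Thus (b) settles the case of a large ratio $\ell/\ell_0$, which motivated [1]. To reach the exact radius we allow the iterates to leave the starting ball, and we use the fact that consecutive steps share a function value. Apart from the case $p=1$, $\ell=\ell_0$, we do not determine $r^*$ for $\ell<3\ell_0$. Optimality always refers to the whole admissible class. A particular space, or a more regular divided difference, may allow a larger radius.

## 2. Local convergence analysis of method (2)

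For $a,b>0$ with $\lambda=a^p+b^p<1$, put

$$\Psi(a,b)=\frac{(\lambda+b^p)b+\lambda ab^p}{1-\lambda^2}.$$

Given $t>0$, define

$$t_{-1}=t_0=t,\qquad t_1=\frac{3t^{1+p}}{1-2t^p},\qquad t_{n+1}=\Psi(t_{n-1},t_n)\quad(n\ge1). \tag{8}$$

The term $t_{n+1}$ is defined only if $\lambda_n:=t_{n-1}^p+t_n^p<1$. Let $G$ be the set of $t$ for which the sequence is infinite and tends to $0$, and put

$$\kappa_p=\sup G,\qquad \rho=\kappa_p\ell_0^{-1/p}.$$

**Theorem 1.** *Assume (5) and $U(x^*,\frac43\rho)\subseteq D$; the latter follows from (6). For all $x_{-1},x_0\in U(x^*,\rho)$, method (2) is well defined, stays in $U(x^*,\frac43\rho)$ and converges to $x^*$. If $0<t<\kappa_p$ and both initial errors are at most $\ell_0^{-1/p}t$, then*

$$\|x_n-x^*\|\le\ell_0^{-1/p}\,t_n\qquad(n\ge-1). \tag{9}$$

*Equation (1) has no other solution in $D\cap U(x^*,\ell_0^{-1/p})$.*

We first examine the scalar sequence. Let

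$$s=\frac{\sqrt{33}-3}{12}=0.228713\ldots,\qquad \bar t=s^{1/p},\qquad q=\frac{3s}{1-2s}=1.2646\ldots,\qquad y_n=\frac{t_n}{\bar t}.$$

Since $3s+6s^2=1$, we have $\Psi(\bar t,\bar t)=\bar t$.

**Lemma 2.** *We have $G=(0,\kappa_p)$ and $5^{-1/p}<\kappa_p\le\bar t$. For $t=\kappa_p$ the sequence (8) is infinite, and*

$$\min\{y_{n-1},y_n\}\le1\le\max\{y_{n-1},y_n\}\qquad(n\ge1), \tag{10}$$

$$0.79\le y_0\le1\le y_1\le\min\{1.07,\,qy_0\},\qquad y_2\le1,\qquad 0.97\le y_n\le1.02\quad(n\ge2). \tag{11}$$

*Proof.* The function $\Psi$ is continuous and strictly increasing in each variable. Hence each $t_n$ is a continuous, strictly increasing function of $t$ on an open interval with left endpoint $0$. Also $\Psi(\theta\bar t,\theta\bar t)\le\theta^{1+p}\bar t$ for $0<\theta\le1$.

It follows that $t\in G$ if and only if $y_{n-1},y_n<1$ for some $n\ge1$. Thus $G$ is an open interval $(0,\kappa_p)$. It contains $5^{-1/p}$, for which $t_1=t_0<\bar t$. If $y_{n-1},y_n\ge1$ for some $n\ge1$, all later terms are at least $1$, so $t\notin G$. In particular $\bar t\notin G$.

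Now take $t=\kappa_p$. Then (10) holds whenever $t_n$ is defined. Its second inequality holds because $\kappa_p\notin G$. If the first failed, it would also fail for a slightly smaller $t$, which belongs to $G$.

We have $y_0\le1$. Moreover $y_1\ge1$, by (10) if $y_0<1$, and because $y_1=q$ if $y_0=1$. By (8), $y_1\le qy_0^{1+p}\le qy_0$. Hence

$$y_0\ge q^{-1/(1+p)}\ge1/q>0.79.$$

Since $\lambda_1\le s(1+q)<1$, the term $t_2$ is defined. We have $y_2\le1$, by (10) if $y_1>1$, and by monotonicity if $y_1=1$.

If $n\ge1$ and $t_{n+1}$ is defined, then $y_{n+1}-1$ has the sign of $N(y_{n-1},y_n)-1$, where

$$N(a,b)=s(a^p+2b^p)b+s^2(a^p+b^p)(ab^p+a^p+b^p).$$

The coefficients of the monomials in $N$ sum to $1$. The weighted arithmetic–geometric mean inequality gives $N(a,b)\ge a^\alpha b^\beta$, with

$$\alpha=sp+s^2(2+5p)\le0.11+0.5p,\qquad \beta=s(3+2p)+7s^2p\ge0.68+0.8p.$$

Since $(1+p)\beta-4\alpha\ge0.24-0.52p+0.8p^2>0$, we have $\alpha/\beta\le(1+p)/4\le1/2$. From

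$$1\ge N(y_0,y_1)\ge q^{-\alpha/(1+p)}y_1^\beta$$

we get $y_1\le q^{1/4}<1.07$. We also have

$$N(0.97,1.02)\ge(0.97^{1/2}\cdot1.02)^\beta>1,\qquad N(1.07,0.97)<1. \tag{12}$$

For the second inequality, note that $N(1.07,0.97)$ is convex in $p$, with values $0.986\ldots$ at $p=0$ and $0.996\ldots$ at $p=1$.

Finally, let $n\ge2$, and suppose that $y_{n-2}\le1.07$ and $0.97\le y_{n-1}\le1.07$. Then $t_n$ is defined and

$$y_n\le\frac{3s(1.07)^2+2s^2(1.07)^3}{1-4s^2(1.07)^2}<2.$$

So $\lambda_n<3.07s<1$, and $t_{n+1}$ is defined. By (12), $y_n<0.97$ would imply $y_{n+1}<1$, and $y_n>1.02$ would imply $y_{n+1}>1$. Both contradict (10). Induction gives (11). □

In the remaining proofs we replace $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$, so that $Y=X$, $x^*=0$ and $F'(0)=I$. A further replacement of $F$ by $cF(\cdot/c)$ multiplies the iterates by $c$ and divides $\ell_0,\ell$ by $c^p$. We may therefore take $\ell_0=1$ when convenient. Put

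$$H(x)=x-F(x),\qquad B_n=I-[x_{n-1},x_n;F].$$

By (3) and (5),

$$\|H(x)\|\le\ell_0\|x\|^{1+p},\qquad \|B_n\|\le\ell_0(\|x_{n-1}\|^p+\|x_n\|^p).$$

If $\|B_n\|<1$, the Banach lemma shows that $x_{n+1}$ is defined. The step (2), together with (3) for the pair $x_{n-1},x_n$, is then equivalent to

$$x_{n+1}-H(x_j)=B_n(x_{n+1}-x_j)\qquad(j=n-1,\ n). \tag{13}$$

*Proof of Theorem 1.* Take $\ell_0=1$ and $0<t<\kappa_p$. By Lemma 2 and monotonicity in $t$, we have $t_n\to0$ and

$$t_n\le\max\{q,\,1.02/0.79\}\,\kappa_p<\tfrac43\kappa_p<1.$$

Define

$$\begin{gathered}
u_k=t_k-t_{k-1}^{1+p},\qquad w_k=\lambda_{k-1}(t_k+t_{k-2})\qquad(k\ge1),\\
d_k=t_{k-1}+t_k\quad(k=0,1),\qquad d_k=w_k+u_{k-1}\quad(k\ge2).
\end{gathered} \tag{14}$$

Since $(a^p+b^p)a-a^{1+p}=ab^p$, the recursion (8) can be rewritten as

$$u_{n+1}=\lambda_nd_{n+1}\qquad(n\ge0). \tag{15}$$

Let $n\ge0$. Suppose that $\|x_k\|\le t_k$ for $k\le n$ and, if $n\ge1$, that $\|x_n-H(x_{n-1})\|\le u_n$. Then $x_{n-1},x_n\in D$ and $\|B_n\|\le\lambda_n<1$. Set

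$$\varepsilon=\|x_{n+1}-H(x_n)\|-u_{n+1},$$

so that $\|x_{n+1}\|\le t_{n+1}+\varepsilon$. For $n=0$ we get $\|x_1-x_0\|\le d_1+\varepsilon$. For $n\ge1$, identity (13) with $j=n-1$ gives

$$\begin{aligned}
\|x_{n+1}-x_n\|&\le\|x_{n+1}-H(x_{n-1})\|+\|x_n-H(x_{n-1})\|\\
&\le\lambda_n(t_{n+1}+\varepsilon+t_{n-1})+u_n=d_{n+1}+\lambda_n\varepsilon.
\end{aligned}$$

Identity (13) with $j=n$ gives $u_{n+1}+\varepsilon\le\lambda_n\|x_{n+1}-x_n\|$. By (15), this yields $\varepsilon\le\lambda_0\varepsilon$ if $n=0$, and $\varepsilon\le\lambda_n^2\varepsilon$ if $n\ge1$. Hence $\varepsilon\le0$, which closes the induction and proves (9).

Uniqueness follows as in [1]: a zero $x\ne0$ satisfies $\|x\|=\|H(x)\|\le\|x\|^{1+p}$, so $\|x\|\ge1$. □

We next use both constants. For $0\le b\le a$ with $\lambda=\ell_0(a^p+b^p)<1$, and for $0\le v\le b$, put

$$P(v)=\lambda+(1+p)\ell_0v^p,\qquad Q(v)=\ell\big((a+v)^p+(b-v)^p\big),$$

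$$\Phi(a,b)=\frac1{1-\lambda}\int_0^b\min\{P(v),Q(v)\}\,dv.$$

Define also

$$K=\int_0^1\min\Big\{\ell_0\big(2+(1+p)\theta^p\big),\ \ell\big((1+\theta)^p+(1-\theta)^p\big)\Big\}\,d\theta,\qquad R=(2\ell_0+K)^{-1/p}. \tag{16}$$

Then $\varphi(a):=\Phi(a,a)=Ka^{1+p}/(1-2\ell_0a^p)$, and $\varphi(R)=R$.

**Theorem 3.** *Assume (4) and (5). Let $x_{n-1},x_n\in D$, and let $a$ and $b$ be the larger and the smaller of their distances to $x^*$. If $\ell_0(a^p+b^p)<1$, then $x_{n+1}$ is defined and*

$$\|x_{n+1}-x^*\|\le\Phi(a,b). \tag{17}$$

*If $U(x^*,R)\subseteq D$ and both initial errors are at most $\gamma R$, where $\gamma<1$, then method (2) is well defined and*

$$\|x_n-x^*\|\le R\gamma^{\nu_n},\qquad \nu_{-1}=\nu_0=1,\quad \nu_{n+1}=\nu_n+p\nu_{n-1}. \tag{18}$$

*Proof.* Name the two points $x,y$, with $\|x\|=a$ and $\|y\|=b$. By (4), $H'$ is continuous. By (13), for every $\tau\in[0,1]$,

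$$(I-B_n)x_{n+1}=H(y)-B_ny=H(\tau y)-\tau B_ny+\int_\tau^1\big(H'(\theta y)-B_n\big)y\,d\theta. \tag{19}$$

The estimate in [1] corresponds to $\tau=0$. We apply (5) to the first two terms on the right and (4) to the integral, obtaining

$$(1-\lambda)\|x_{n+1}\|\le\int_0^{\tau b}P(v)\,dv+\int_{\tau b}^bQ(v)\,dv.$$

On $[0,b]$ the function $P$ increases, $Q$ does not increase, and $P(0)\le Q(0)$. Taking $\tau b$ to be the largest point at which $P\le Q$ proves (17).

If $2\ell_0a^p<1$, the substitution $v=b\theta$ and the inequality $b\le a$ give

$$\Phi(a,b)\le\frac{Ka^pb}{1-2\ell_0a^p}\le\varphi(a). \tag{20}$$

For $a\le R$ the middle expression is at most $(a/R)^pb$. Since $(\nu_n)$ is nondecreasing, (18) follows by induction. □

**Remark 4.** By (16), $K\le\min\{3\ell_0,\ 2^{1+p}\ell/(1+p)\}$. Hence $R\ge r$, and the inequality is strict when $\ell_0<\ell$. For $p=1$,

$$K=2\ell-\frac{(\ell-\ell_0)^2}{\ell_0}\quad(\ell\le2\ell_0),\qquad K=3\ell_0\quad(\ell\ge2\ell_0).$$

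The exponent in the error estimate of [1] is $(1+p)^{\lfloor(n+1)/2\rfloor}\le\nu_n$. It yields R-order $\sqrt{1+p}$, whereas (18) yields $(1+\sqrt{1+4p})/2$. The latter order is known for secant iterations; see for instance [5].

The choice $\tau=1$ in (19) does not use (4). So (18) holds under (5) alone with $R$ replaced by $(5\ell_0)^{-1/p}$, and the sequences in Theorem 1 also have at least this order.

## 3. Optimality analysis of method (2)

The following lemma supplies the divided differences in our examples, except at the pairs visited by the iteration.

**Lemma 5.** *Let $F:X\to X$ be differentiable, with $F(0)=0$. Suppose that, for all $x,z\in X$,*

$$\|F'(x)-F'(z)\|\le(1+p)\ell\|x-z\|^p,\qquad \|F'(x)-I\|\le(1+p)\ell_0\|x\|^p.$$

*Then $[x,y;F]=\int_0^1F'(x+\theta(y-x))\,d\theta$ satisfies (3)–(5) with $x^*=0$.*

*Proof.* Identity (3) is the fundamental theorem of calculus. For (4) and (5), use the convexity of the norm and the inequality

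$$(1+p)\int_0^1((1-\theta)a+\theta b)^p\,d\theta=\frac{a^{1+p}-b^{1+p}}{a-b}\le a^p+b^p.$$

It holds for $a>b\ge0$ because $ab^p\ge a^pb$. The bound on the integral extends to all $a,b\ge0$ by symmetry and continuity. □

**Theorem 6.** *Let $p\in(0,1]$ and $\ell\ge3\ell_0$, and take $t=\kappa_p$ in (8). There are an admissible problem and a well-defined secant sequence such that*

$$\|x_n-x^*\|=\ell_0^{-1/p}t_n\qquad(n\ge-1).$$

*Its two starting points are at distance $\rho$ from $x^*$, and it does not converge to $x^*$. Consequently $r^*=\rho$.*

*Proof.* It suffices to treat $\ell_0=1$, $\ell=3$. We use the notation (14) and put $T=1.07\,\bar t$, so that $t_k\le T$ for all $k$.

*Step 1: scalar inequalities.* We have $t_k^p=sy_k^p$, and $y_k^p$ lies between $y_k$ and $1$. So (10) and (11) give

$$t_k^p>0.22\quad(k\ge1),\qquad 0.45<1.97s\le\lambda_k<0.5\quad(k\ge2).$$

For $k\ge2$,

$$d_k-t_{k-1}=\lambda_{k-1}t_k+t_{k-1}^pt_{k-2}.$$

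This is at most $3s(1.07)^2\bar t<t_k$. It is at least $s(1.79\cdot0.97+0.79)\bar t>0.57\,\bar t$ for $k=2$, and at least $(0.45+0.22)\,0.97\,\bar t$ for $k\ge3$. Together with the definition of $d_0,d_1$, this gives

$$t_{k-1}+0.57\,\bar t\le d_k\le t_{k-1}+t_k,\qquad d_k\ge1.54\,\bar t>T/0.7\qquad(k\ge0). \tag{21}$$

Next, $t_{k+2}-w_{k+2}=(1-\lambda_{k+1})t_{k+2}-\lambda_{k+1}t_k$. Hence

$$t_{k+2}-w_{k+2}\le(0.55\cdot1.02-0.45\cdot0.97)\bar t<0.57\,\bar t\,t_k^p\qquad(k\ge1). \tag{22}$$

We also have

$$t_{k+2}-w_{k+2}\le t_k^{1+p}\qquad(k\ge-1). \tag{23}$$

For $k\ge1$ this follows from (22), and for $k=-1$ it is an equality by (8). The case $k=0$ follows from the case $k=-1$, because $\lambda_1\ge\lambda_0$ and $t_2\le t_1$. Finally, by (15) and (21),

$$w_{k+1}-u_{k+1}=\lambda_k(t_{k+1}+t_{k-1}-d_{k+1})\le0.5(2.09-1.54)\bar t<0.22\,d_k\qquad(k\ge2). \tag{24}$$

*Step 2: the space and the orbit.* Let $C$ be the set of real sequences $\xi=(\xi_k)_{k\ge-1}$ such that

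$$|\xi_k|\le t_k\quad(k\ge-1),\qquad |\xi_k-\xi_{k-1}|\le d_k\quad(k\ge0).$$

By (14) and (21), the second condition follows from the first unless $k\ge2$ and $\xi_{k-1}\xi_k<0$. In particular $\mathbf t=(t_k)\in C$.

Let $X$ be the space of bounded real functions on $C$, with the supremum norm. Define $x_k\in X$ by $x_k(\xi)=\xi_k$. Testing on sequences with one nonzero entry shows that the $x_k$ are distinct and that $\|x_k\|=t_k$. Testing on the sequence with $\xi_k=t_k$, $\xi_{k-1}=t_k-d_k$ and all other entries zero shows that $\|x_k-x_{k-1}\|=d_k$.

*Step 3: a map $\xi\mapsto\xi'$ of $C$ into itself.* Fix $\xi\in C$. Put $J_{-1}=[\xi_1-w_1,\xi_1+w_1]$ and, for $k\ge0$,

$$J_k=[\xi_{k+1}-u_{k+1},\,\xi_{k+1}+u_{k+1}]\cap[\xi_{k+2}-w_{k+2},\,\xi_{k+2}+w_{k+2}].$$

This interval is nonempty, because $|\xi_{k+2}-\xi_{k+1}|\le d_{k+2}=w_{k+2}+u_{k+1}$. Let $\eta_k$ be the point of $J_k$ nearest to $0$. If $\eta_k>0$, it is the left endpoint, so it equals $\xi_{k+1}-u_{k+1}$ or $\xi_{k+2}-w_{k+2}$. The case $\eta_k<0$ is symmetric. By (14) and (23), it follows that $|\eta_k|\le t_k^{1+p}$.

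The function

$$\sigma(\theta)=\Big(\frac{1+\theta}2\Big)^{1+p}-\Big(\frac{1-\theta}2\Big)^{1+p}$$

is an odd increasing bijection of $[-1,1]$ and is concave on $[0,1]$. Thus $|\sigma(\theta)|\ge|\theta|$. Define

$$\xi'_k=t_k\,\sigma^{-1}\big(\eta_k/t_k^{1+p}\big).$$

Then $\xi'_k$ has the sign of $\eta_k$, and $|\xi'_k|\le|\eta_k|/t_k^p\le t_k$.

We claim that $\xi'\in C$. By Step 2 and the symmetry $\xi\mapsto-\xi$, we need only show that $\xi'_k-\xi'_{k-1}\le d_k$ when $k\ge2$ and $\eta_k>0>\eta_{k-1}$.

If $\eta_k=\xi_{k+2}-w_{k+2}$, then (22) gives $\xi'_k\le0.57\,\bar t$, and the inequality follows from (21).

Otherwise $\eta_k=\xi_{k+1}-u_{k+1}$, so $\xi_{k+1}>0$. The negative number $\eta_{k-1}$ is the right endpoint of $J_{k-1}$. It cannot be $\xi_{k+1}+w_{k+1}$, so it is $\xi_k+u_k$. Therefore

$$0.22(\xi'_k-\xi'_{k-1})\le\eta_k-\eta_{k-1}\le d_{k+1}-u_k-u_{k+1}=w_{k+1}-u_{k+1},$$

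and (24) proves the claim.

*Step 4: the operator.* For $\xi\in C$ and $z\in X$, put $\pi_\xi^\pm(z)=\frac12\big(z(\mathbf t)\pm z(\xi')\big)$. These linear functionals satisfy

$$|\pi^+_\xi(z)|+|\pi^-_\xi(z)|=\max\{|z(\mathbf t)|,|z(\xi')|\}\le\|z\|. \tag{25}$$

Let $h(v)=(1+p)\int_0^v\min\{|\theta|,T\}^p\,d\theta$, and define

$$H(z)(\xi)=h(\pi^+_\xi(z))-h(\pi^-_\xi(z)),\qquad F(z)=z-H(z).$$

Since $|h'(v)-h'(\tilde v)|\le(1+p)|v-\tilde v|^p$, the Taylor remainders are uniform in $\xi$. Hence $H:X\to X$ is Fréchet differentiable, with

$$(H'(z)e)(\xi)=h'(\pi^+_\xi(z))\,\pi^+_\xi(e)-h'(\pi^-_\xi(z))\,\pi^-_\xi(e).$$

We have $H(0)=0$ and $H'(0)=0$. By (25),

$$\|H'(z)-H'(\tilde z)\|\le(1+p)\|z-\tilde z\|^p,\qquad \|H'(z)\|\le(1+p)T^p. \tag{26}$$

Since $\pi^\pm_\xi(x_k)=(t_k\pm\xi'_k)/2\in[0,T]$, we also have

$$H(x_k)(\xi)=t_k^{1+p}\sigma(\xi'_k/t_k)=\eta_k.$$

*Step 5: the divided differences.* Fix $n\ge0$ and $\xi\in C$, and put

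$$\zeta_{n-1}=\eta_{n-1}/\lambda_n,\qquad \zeta_n=\eta_n/\lambda_n,\qquad \zeta_{n+1}=\xi_{n+1}/\lambda_n.$$

From $\eta_n\in J_n$, $\eta_{n-1}\in J_{n-1}$, (14) and (15), we get

$$|\zeta_{n+1}-\zeta_n|\le d_{n+1},\qquad |\zeta_{n+1}-\zeta_{n-1}|\le t_{n+1}+t_{n-1}.$$

In addition,

$$|\zeta_n-\zeta_{n-1}|\le(t_n^{1+p}+t_{n-1}^{1+p})/\lambda_n\le T\le d_n.$$

By (21), the three intervals $[\zeta_j-t_j,\zeta_j+t_j]$ meet pairwise, so they have a common point $c$. Define $\xi^{(n)}_j=\zeta_j-c$ for $j=n-1,n,n+1$, and $\xi^{(n)}_j=0$ otherwise. Then $\xi^{(n)}\in C$.

Now set $(B_nz)(\xi)=\lambda_nz(\xi^{(n)})$. This defines a linear operator with $\|B_n\|\le\lambda_n<1$. For $j=n-1,n$,

$$\big(B_n(x_{n+1}-x_j)\big)(\xi)=\xi_{n+1}-\eta_j=\big(x_{n+1}-H(x_j)\big)(\xi),$$

so (13) holds. Put

$$[x_{n-1},x_n;F]=[x_n,x_{n-1};F]=I-B_n\qquad(n\ge0).$$

This is unambiguous because the $x_k$ are distinct. At all other pairs use Lemma 5, which applies by (26).

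By (13), condition (3) holds at the pairs $x_{n-1},x_n$, and $(x_n)$ is the secant sequence. Condition (5) at these pairs is the bound $\|B_n\|\le\lambda_n$. For (4), note that $(3+p)\,0.7^p\le3(0.7e^{1/3})^p\le3$. Thus (21) and (26) give, for every $z\in X$,

$$\|B_n-H'(z)\|\le(3+p)T^p\le3d_n^p\le3\big(\|x_{n-1}-z\|^p+\|x_n-z\|^p\big).$$

The problem is therefore admissible with $D=X$, and $\|x_n\|=t_n\ge0.79\,\bar t$ for all $n$. Hence $r^*\le\rho$. Theorem 1 gives $r^*\ge\rho$. □

**Theorem 7.** *Let $p\in(0,1]$, $\ell\ge\ell_0>0$ and $0<b\le a$, with $\lambda=\ell_0(a^p+b^p)<1$. Equality holds in (17) for some admissible problem in $\mathbb R^2$ with the maximum norm. Consequently, for every $R'>R$ there is an admissible problem in which one step from two points of $U(x^*,R')$ leaves that ball.*

*Proof.* For $v\in\mathbb R$, let $\hat v$ be the nearest point of $[0,b]$. Define

$$g(v)=\min\{P(\hat v),Q(\hat v)\}-\lambda,\qquad F(z_1,z_2)=\Big(z_1+\int_0^{z_1}g(v)\,dv,\ z_2\Big).$$

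The two summands of $Q$ vary in opposite directions, so $Q$ is $p$-Hölder with constant $\ell$. Hence $g$ is $p$-Hölder with constant $(1+p)\ell$. Also $Q(v)\ge\lambda-\ell_0v^p$ on $[0,b]$, so $|g(v)|\le(1+p)\ell_0|v|^p$. Thus Lemma 5 applies.

We use its divided differences except at the pair $x_{-1}=(b,a)$, $x_0=(b,-b)$, where we take $A=\operatorname{diag}(1-\lambda,1)$. This operator satisfies (3) and (5).

To check (4), take $z\in\mathbb R^2$ and put $v=\hat z_1$. The distances from $z$ to $x_{-1}$ and $x_0$ are both at least $b-v$, and their sum is at least $a+b$. By concavity, the sum of their $p$-th powers is at least $(b-v)^p+(a+v)^p$. Since

$$\|A-F'(z)\|=\min\{P(v),Q(v)\}\le Q(v),$$

condition (4) follows. A direct calculation gives $x_1=(-\Phi(a,b),0)$.

For the last assertion, choose $a=b$ with $\varphi(a)=R'$. Then $R<a<R'$. □

**Theorem 8.** *Let $p\in(0,1]$, $\ell\ge\ell_0>0$ and $m=\min\{2\ell_0,2^p\ell\}$.*

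*(i) We have $\max\{\rho,R\}\le r^*\le(2m)^{-1/p}$.*

*(ii) If $p=1$ and $\ell=\ell_0$, then $r^*=R=r=1/(4\ell)$. In every other case $r^*>R\ge r$.*

*(iii) If $2^p\ell<(3+p)\ell_0$, then $r^*>\rho$. Hence the factor $3$ in Theorem 6 cannot be replaced by a smaller number independent of $p$.*

*Proof.* (i) The lower bound follows from Theorems 1 and 3. For the upper bound put $c=(2m)^{-1/p}$. Let $F$ be the identity on $\mathbb R^3$ with the maximum norm, and index the coordinates modulo $3$. Let $x_n$ have coordinate $n$ equal to $-c$ and the other two equal to $c$. Put

$$B_nz=-\frac{z_{n+1}}{2c}\,x_{n+1}.$$

Take $I-B_n$ as the divided difference at the pair $x_{n-1},x_n$, and $I$ at all other pairs. Then (13) holds with $H=0$. Moreover,

$$\|B_n\|=\tfrac12=\min\{2\ell_0c^p,\ \ell\|x_n-x_{n-1}\|^p\},$$

which gives (4) and (5). The secant sequence has period three, so $r^*\le c$.

(ii) The first assertion follows from (i). Suppose now that $p<1$ or $\ell>\ell_0$. If $2^p\ell\ge(3+p)\ell_0$, then $K=3\ell_0$, and $R=(5\ell_0)^{-1/p}<\rho$ by Lemma 2.

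Otherwise the two functions in (16) cross at some $\tau\in[0,1)$. Both exceed $m$ on $(0,1)$, so $K>m$. We may therefore choose $\delta\in(1,2)$ with $\delta>(4\ell_0+2m)R^p$. Put

$$K'=\ell_0(2\tau+\tau^{1+p})+\ell\int_\tau^1\big((1+(\delta-1)\theta)^p+(1-\theta)^p\big)\,d\theta<K.$$

Choose $c>R$ so close to $R$ that

$$2\ell_0c^p<1,\qquad (4\ell_0+2m)c^p\le\delta,\qquad \frac{K'c^{1+p}}{1-2\ell_0c^p}<R.$$

Suppose that $k\ge1$ and that $x_{k-2},\dots,x_{k+1}$ have norms at most $c$. By (13),

$$x_{k+1}-x_k=B_kx_{k+1}-B_{k-1}x_k-(B_k-B_{k-1})x_{k-1}.$$

Condition (5), and condition (4) with $z=x_{k-1}$, give $\|B_k-B_{k-1}\|\le2mc^p$. Hence $\|x_{k+1}-x_k\|\le\delta c$, and so

$$\|x_k-\theta x_{k+1}\|\le(1+(\delta-1)\theta)c\qquad(0\le\theta\le1).$$

Identity (19) is valid with either of the two points as $y$. Applying it with $n=k+1$ and $y=x_{k+1}$ gives

$$\|x_{k+2}\|\le\frac{K'c^{1+p}}{1-2\ell_0c^p}<R.$$

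Choose $R'>R$ with $\varphi(\varphi(R'))=c$. If $\|x_{-1}\|,\|x_0\|\le R'$, then (20) gives $\|x_1\|,\|x_2\|\le c$. The preceding argument, for $k=1$ and then $k=2$, shows that $x_3,x_4\in U(0,R)$. Theorem 3 now gives convergence, so $r^*\ge R'$.

(iii) Take $\ell_0=1$. Here $K<3$, so $\varphi(t)<t_1(t)$. For $t$ near $\kappa_p$, let $(\tilde t_n)$ be the sequence (8) with $t_1$ replaced by

$$\tilde t_1=t^{1+p}+2t^p\big(t+\varphi(t)\big)<t_1.$$

If $\|x_{-1}\|,\|x_0\|\le t$, then (13), (17) and (20) give $\|x_1-H(x_0)\|\le\tilde t_1-t^{1+p}$, and hence $\|x_1\|\le\tilde t_1$. The induction in the proof of Theorem 1, started at $n=1$, yields $\|x_n\|\le\tilde t_n$ as long as $\tilde t_n$ is defined.

At $t=\kappa_p$ we have $\tilde t_i<t_i$ for $i=1,2$. By continuity there are $t'<\kappa_p<t''$ with $\tilde t_i(t'')<t_i(t')$ for $i=1,2$. By monotonicity this persists for all $i\ge1$. Thus $\tilde t_n(t'')\to0$, and $r^*\ge t''>\kappa_p$. The last assertion follows because $(3+p)2^{-p}\to3$ as $p\to0$. □

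Two scalar equations illustrate the results.

**Example 9.** Let $p=1$. For $t=0.2120$, recursion (8) gives $t_2=0.2264\ldots$ and $t_3=0.2283\ldots$, both below $s$. For $t=0.2121$ it gives $t_3=0.2297\ldots$ and $t_4=0.2295\ldots$, both above $s$. Hence $0.2120<\kappa_1<0.2121$. By Theorem 8,

$$\frac{0.212}{\ell_0}<r^*\le\frac{0.25}{\ell_0}\qquad\text{for all }\ell\ge\ell_0.$$

(a) Take $F(x)=e^x-1$ on $D=(-1,1)$, as in [1], with $\ell=e/2$ and $\ell_0=(e-1)/2$. The domain conditions of Theorems 1 and 3 hold, and the radii are as follows.

| Formula | Radius |
|---|---|
| (7) with $\ell_0$ replaced by $\ell$ | $1/(2e)=0.1839\ldots$ |
| (7) | $1/(2e-1)\approx0.2254$ |
| $R$ | $0.2412\ldots$ |
| $\rho$ | between $0.2467$ and $0.2469$ |

The numerical values printed in [1] are half of those given by (7).

(b) For $k\ge5$, take $F(x)=x+\int_0^x2v\cos(kv)\,dv$ on $D=(-1,1)$. Condition (5) holds with $\ell_0=1$, while (4) forces $\ell\ge\frac12\sup_D|F''|\ge k-\pi$. Thus $r\to0$ as $k\to\infty$. Theorem 1 gives convergence from any two points of $[-0.212,\,0.212]$, for every such $k$.
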